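# A Short Proof of the Poly-logarithmic Approximation for Maximum Node Disjoint Paths with Constant Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Node Disjoint Paths (MNDP) problem asks to connect as many as possible of $k$ given source-sink pairs in an undirected graph by node-disjoint paths. Chekuri and Ene showed that, if each node may lie on a constant number of paths, then $\Omega(\mathrm{OPT}/\mathrm{poly}\log k)$ pairs can be routed in randomized polynomial time. Here OPT is the optimum of the multicommodity flow relaxation. We give a short, self-contained proof of this theorem, with $\Omega(\mathrm{OPT}/\log^{13}k)$ pairs and congestion 6. The proof needs no degree reduction, sparse-separator approximation, boosting of well-linkedness, or bounded-degree spanning trees.

## 1 Introduction

This paper concerns the Maximum Node Disjoint Paths (MNDP) problem. We are given an undirected graph $G=(V,E)$ on $n$ nodes and pairs $\mathcal M=\{(s_1,t_1),\dots,(s_k,t_k)\}$. To *route* a pair is to choose a path between its two nodes. A family of paths or subgraphs has *congestion* $c$ if every node belongs to at most $c$ of its members. MNDP asks to route as many pairs as possible with congestion 1.

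The multicommodity flow relaxation of MNDP has integrality gap $\Omega(\sqrt n)$ [15], but a little congestion changes the picture. For edge-disjoint paths, Chuzhoy [9] obtained a poly-logarithmic approximation with congestion 14, and Chuzhoy and Li [11] lowered the congestion to 2. Chekuri and Ene [4] proved the node version with congestion 51. Under a standard complexity assumption, a poly-logarithmic loss is unavoidable at any constant congestion [1]. We prove the theorem of Chekuri and Ene in the following form.

**Theorem 1.1.** *Consider an instance of MNDP with $k\ge2$ pairs in an undirected graph, and let* OPT *be the optimum of its multicommodity flow relaxation. A randomized algorithm with polynomial expected running time always routes $\Omega(\mathrm{OPT}/\log^{13}k)$ pairs with congestion 6.*

Truncating and repeating the algorithm gives worst-case polynomial time and success with high probability.

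The contribution is the simplicity of the proof. The argument in [4] relies on degree reduction, approximate node separators [13], a grouping theorem for node-well-linked sets [6], Chuzhoy's theorem on good families of sets [9], low-degree spanning trees in tough graphs [14], and routing in expanders [20]. We invoke none of these results. We keep the cut-matching game and the element-connectivity reduction, and prove both in Section 2. We take for granted only linear programming, Menger's theorem in its algorithmic form, and two textbook probability inequalities.

### 1.1 High-level Overview and Technical Contribution

The overall plan is Chuzhoy's [9], building on Rao and Zhou [20]. One finds $\gamma=O(\log^2k)$ disjoint clusters, and many connected subgraphs of low congestion that each visit every cluster. We call these subgraphs *rows*. One round of the cut-matching game of Khandekar, Rao and Vazirani [18] is then played in each cluster. The resulting matchings connect the rows well enough to route many pairs.

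We also borrow from [9] the idea of never testing whether a cluster is well-linked. The algorithm simply tries to use it, and a failed flow computation supplies a cut with which the clusters are improved. The simplification comes from three changes.

**Weights in place of degree reduction:** Weight each edge by the flow that the fractional solution sends through it. Every node then has weighted degree at most 2, so a node separator of size $h$ gives an edge cut of weight at most $2h$. This is the only passage between node cuts and edge cuts that we need.

**Finding the clusters:** As in [9], we keep a partition into sets of small boundary and try to lower the weight between its parts. The random partition and the well-linked decomposition used there are replaced by a greedy choice and one density inequality. The inequality is modeled on Mader's proof that dense graphs have highly connected subgraphs [19]. Inside each cluster we push a separator toward the large side, an argument familiar from the study of treewidth (see [12]). This gives exactly disjoint paths inside the cluster, so nothing has to be boosted.

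**Connecting the clusters:** Chekuri and Ene attach an artificial hub to each cluster and apply the element-connectivity reduction. They then need a bounded-degree spanning tree on the hubs. We instead walk greedily from hub to hub. On leaving a hub, we replace it by a private copy of its cluster. The copy connects the remaining hubs as well as the hub did, so the walk never gets stuck. Since the clusters are disjoint, all the copies together add only 1 to the congestion.

**Other Related Work:** Our chain of clusters is a congested relative of the path-of-sets system of Chekuri and Chuzhoy [3]. Their structure is stronger, and its construction adds further stages to those of [4, 9]. They have also announced congestion 2 for MNDP [2], a bound that we do not match. Chuzhoy [10] gave a simpler route to path-of-sets systems, but it assumes bounded degree and does not give a polynomial time algorithm. Hajiaghayi's recent algorithmic grid theorem [16] uses the construction of [3] as a subroutine.

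**Organization:** Section 2 sets up notation and proves the two known tools. Section 3 derives Theorem 1.1 from a theorem on finding clusters and a theorem on connecting them. Sections 4 and 5 prove these two theorems.

## 2 Preliminaries and Setup

Throughout, $k$ is the number of pairs in the original input, even when we pass to a subgraph. We fix
$$\ell=4\lceil\log_2 k\rceil,\qquad \Lambda=\lceil 2\ln(24k^2)\rceil,\qquad \gamma=4\Lambda\lceil\ln(4k^3)\rceil=\Theta(\log^2k).$$
We write $[r]=\{1,\dots,r\}$, and $\delta(A)$ for the set of edges with exactly one end in $A$. Weights on nodes or edges extend to sets by summation.

For node sets $Y,Y'$ of equal size, a *$Y$–$Y'$ linkage* is a family of $|Y|$ node-disjoint paths from $Y$ to $Y'$. One-node paths are allowed. By Menger's theorem, a maximum flow computation finds either such a linkage or a set of fewer than $|Y|$ nodes that meets every $Y$–$Y'$ path. This also holds in directed graphs.

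**LP relaxation:** Let $\mathcal P$ be the set of paths that join the two nodes of a pair. The relaxation is
$$\max\sum_{p\in\mathcal P}f(p)\qquad\text{subject to}\qquad \sum_{p\ni v}f(p)\le1\quad(v\in V),\qquad f\ge0.$$
An optimal solution with polynomial support can be computed in polynomial time. We call a feasible solution $f$ a *flow* and denote its value by $F$. Note that $F\le k$.

Let $w(e)$ be the amount of flow using the edge $e$, and let $w(A,B)$ be the weight of the edges between disjoint sets $A$ and $B$. Let $x$ be the node weight obtained by placing $f(p)$ at each of the two ends of every path $p$. Then
$$x(V)=2F,\qquad w(\delta(\{v\}))+x(v)\le2\quad\text{for all }v\in V.\tag{1}$$
A set $A\subseteq V$ is *sparse* if
$$\ell\cdot w(\delta(A))<\min\{x(A),\,x(V\setminus A)\}.$$

**The cut-matching game:** Let $r\le k$ be a positive even integer. In round $j$, the cut player splits $[r]$ into two halves, and the opponent chooses a perfect matching $M_j$ between them. The matchings define a random walk on $[r]$. In step $j$ the walk follows its edge of $M_j$ with probability $1/2$, and otherwise stays in place.

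**Lemma 2.1 ([18]).** *The cut player has a strategy, running in polynomial expected time, with the following guarantee against every opponent. For all $i,v\in[r]$, the walk started at $i$ is at $v$ after $\gamma$ steps with probability at least $1/(2r)$.*

**Proof:** Let $P(i,v)$ be the probability of moving from $i$ to $v$ in the rounds played so far. Define $p_v\in\mathbb R^r$ by $p_v(i)=P(i,v)-1/r$, and let $\Phi=\sum_v\|p_v\|^2$. We have $\sum_vp_v=0$, and initially $\Phi=r-1$.

The cut player draws a uniform $\sigma\in\{-1,1\}^r$ and sets $z_v=\langle p_v,\sigma\rangle$. It repeats this until
$$\sum_vz_v^2\ge\Phi/2\qquad\text{and}\qquad (z_u-z_v)^2\le\Lambda\|p_u-p_v\|^2\ \text{ for all }u,v.$$
Both conditions are trivial if $\Phi=0$. Otherwise, $S=\sum_vz_v^2$ has mean $\Phi$, and $\mathbb E S^2\le3\Phi^2$ by Cauchy–Schwarz and the bound $\mathbb E z_v^4\le3\|p_v\|^4$. The Paley–Zygmund inequality, $\Pr[S\ge\mathbb ES/2]\ge(\mathbb ES)^2/(4\,\mathbb ES^2)$, gives the first condition probability at least $1/12$. Hoeffding's inequality, $\Pr[\langle y,\sigma\rangle^2>\Lambda\|y\|^2]\le2e^{-\Lambda/2}$, shows that the second fails with probability at most $k^2e^{-\Lambda/2}\le1/24$. So the expected number of draws is at most 24.

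The player now splits $[r]$ into halves at a median $\theta$ of the values $z_v$. Every perfect matching $M$ between the halves satisfies
$$\Lambda\sum_{uv\in M}\|p_u-p_v\|^2\ \ge\sum_{uv\in M}(z_u-z_v)^2\ \ge\sum_v(z_v-\theta)^2\ \ge\sum_vz_v^2\ \ge\ \Phi/2,$$
where the third inequality uses $\sum_v z_v=0$. The round replaces $p_u$ and $p_v$ by their average for each $uv\in M$. This lowers $\Phi$ by $\frac12\sum_{uv\in M}\|p_u-p_v\|^2\ge\Phi/(4\Lambda)$. After $\gamma$ rounds, $\Phi\le ke^{-\gamma/(4\Lambda)}\le1/(4r^2)$. Hence $|P(i,v)-1/r|\le1/(2r)$ for all $i,v$. □

**Element connectivity:** Let $H$ be a graph with a distinguished independent set of nodes, called *hubs*. The other nodes are *ordinary*. The hubs are *$\lambda$-connected* if no set of fewer than $\lambda$ ordinary nodes separates two of them. Maximum flow computations either verify this or find such a set.

The next lemma is due to Hind and Oellermann [17]; see also [7, 8]. We include the standard uncrossing proof.

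**Lemma 2.2.** *Suppose the hubs of $H$ are $\lambda$-connected. In polynomial time we can partition the ordinary nodes into connected sets so that the hubs remain $\lambda$-connected when each set is contracted to one ordinary node and all edges between ordinary nodes are deleted.*

**Proof:** It suffices to show that any edge $pq$ between ordinary nodes can be deleted or contracted while keeping the hubs $\lambda$-connected. Suppose both operations fail. Then some set $S$ of fewer than $\lambda$ ordinary nodes separates two hubs in $H-pq$. Also, some set $R\supseteq\{p,q\}$ of at most $\lambda$ ordinary nodes separates two hubs in $H$.

Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be the sides of these separations. They partition $V(H)\setminus S$ and $V(H)\setminus R$ respectively, and each of the four sides contains a hub. Hence some two hubs are split by both partitions. We may assume that they lie in $X_1\cap Y_1$ and $X_2\cap Y_2$.

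Let $N_i$ be the set of nodes outside $X_i\cap Y_i$ that have a neighbor in it in $H$. The edge $pq$ has no end in $Y_i$, so $N_i\subseteq(X_i\cup S)\cap(Y_i\cup R)$. It follows that $N_1\cup N_2\subseteq S\cup R$ and $N_1\cap N_2\subseteq S\cap R$. Thus $|N_1|+|N_2|\le|S|+|R|<2\lambda$. But each $N_i$ is a set of ordinary nodes separating the two hubs in $H$, a contradiction. □

## 3 Embedding and Routing Algorithm

In this section we state the two main ingredients and deduce Theorem 1.1 from them. Let $r\le k$ be a positive even integer and put $h=\gamma r$.

### 3.1 Cluster systems

**Definition 3.1.** A *cluster system* consists of disjoint sets $U_1,\dots,U_\gamma\subseteq V$, called *clusters*, and sets $B_j\subseteq U_j$ of $h$ nodes each, called *ports*. A set $Z\subseteq V$ with $|Z|<h$ is an *obstruction* to the system if at least one of the following statements is false.

- (a) For every $j$, some component of $G[U_j]-Z$ contains at least $h-|Z|$ nodes of $B_j$.
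- (b) Some component of $G-Z$ contains both nodes of a pair and, for every $j$, at least $h-|Z|$ nodes of $B_j$.

Any attempt to route through a cluster system will either succeed or produce an obstruction. The following theorem, proved in Section 4, says that obstructions cannot keep appearing unless there is a sparse set.

**Theorem 3.2.** *Suppose we are given a flow of value $F\ge30000\,\gamma^2\ell^3h$. There is a deterministic procedure that proposes cluster systems one at a time, with the following guarantee. If each proposal is answered by an obstruction to it, then the procedure outputs a sparse set after $O(n^3)$ proposals. Its total running time is polynomial.*

We use statements (a) and (b) through Menger's theorem.

**Lemma 3.3.** *Given a cluster system and a set $Y\subseteq B_j$, we can in polynomial time either find an obstruction or carry out any one of the following tasks.*

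1. *Given $Y'\subseteq B_j$ with $|Y'|=|Y|$, find a $Y$–$Y'$ linkage in $G[U_j]$.*
2. *Find $|Y|$ distinct pairs, a linkage in $G$ from $Y$ to their sources, and a linkage in $G$ from their sinks to $Y$.*

**Proof:** If the first task fails, we obtain a set $Z$ with $|Z|<|Y|$ that meets all $Y$–$Y'$ paths in $G[U_j]$. A component as in (a) misses at most $|Z|$ nodes of $B_j$, so it would meet both $Y$ and $Y'$. Hence $Z$ is an obstruction.

For the second task, take two copies of $G$, with every edge directed both ways. For each pair, add an arc from $s_i$ in the first copy to $t_i$ in the second. Look for a linkage from the first copy of $Y$ to the second. Each path of such a linkage uses exactly one added arc, and removing these arcs gives the required pairs and linkages.

If there is no such linkage, project the separator to a set $Z\subseteq V$ with $|Z|<|Y|$. A component as in (b) would contain a node of $Y$ and both nodes of a pair. It would therefore give a directed path avoiding the separator. Hence $Z$ is an obstruction. □

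### 3.2 Connecting the clusters

The next theorem provides the rows. It is proved in Section 5.

**Theorem 3.4.** *Given a cluster system, we can find in polynomial time either an obstruction, or connected subgraphs $Q_1,\dots,Q_r$ of $G$ with congestion 3 together with distinct nodes $b_{i,j}\in V(Q_i)\cap B_j$ for $i\in[r]$ and $j\in[\gamma]$.*

### 3.3 Routing through the rows

**Theorem 3.5.** *Given a cluster system, we can in polynomial expected time either find an obstruction or route at least $r/(24\gamma^2)$ pairs with congestion 6.*

**Proof:** We stop as soon as any step returns an obstruction. First obtain the rows $Q_i$ and the nodes $b_{i,j}$ from Theorem 3.4.

Apply Lemma 3.3(2) to $Y=\{b_{1,1},\dots,b_{r,1}\}$. After renumbering the pairs, the two linkages join $s_i$ to $Q_i$ and $t_i$ to $Q_{\pi(i)}$ for all $i\in[r]$, where $\pi$ is a permutation of $[r]$.

Next play the cut-matching game on $[r]$, using Lemma 2.1. In round $j$, the cut player's split divides $\{b_{1,j},\dots,b_{r,j}\}$ into two halves. Link these halves in $G[U_j]$ by Lemma 3.3(1), and answer with the matching $M_j$ defined by the ends of the paths. Each edge $ii'\in M_j$ is thus represented by a path from $Q_i$ to $Q_{i'}$. All these *matching paths* are disjoint, because the clusters are disjoint.

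Let $\mathcal X$ be the graph on $[r]$ formed by the $\gamma$ matchings. We route greedily in $\mathcal X$, starting with $D=\emptyset$. While $\mathcal X-D$ has a path with at most $2\gamma$ edges from some $i$ to $\pi(i)$, select this path for pair $i$ and add its nodes to $D$. If $q$ paths are selected in all, then $|D|\le(2\gamma+1)q$.

To bound $q$ from below, we let two walks meet at an intermediate node, as in [21]. Let $\beta(i)$ be the probability that the walk from $i$ visits the final set $D$ at one of the times $0,\dots,\gamma$. Each step preserves the uniform distribution, so $\sum_i\beta(i)\le(\gamma+1)|D|$.

Fix $i$ and $v$. Since the greedy process has stopped, either all trajectories from $i$ to $v$ visit $D$, or all trajectories from $\pi(i)$ to $v$ do. In either case these trajectories have total probability at least $1/(2r)$. Summing over $v$ gives $\beta(i)+\beta(\pi(i))\ge1/2$. Summing over $i$ then gives
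$$r/2\le2(\gamma+1)|D|\le2(\gamma+1)(2\gamma+1)q\le12\gamma^2q.$$

For each selected path, take the rows of its nodes, the matching paths of its edges, and the two paths attaching its pair. Their union is connected, so it contains a path routing the pair. The selected paths are node-disjoint in $\mathcal X$, so no row or matching path serves two pairs. A node of $G$ lies in at most three rows, one matching path, and two attaching paths. The congestion is therefore 6. □

It remains to deal with sparse sets. We use the charging argument that underlies well-linked decompositions [5].

**Proof of Theorem 1.1:** Start with an optimal flow, and process a graph with a flow of value $F$ as follows. If $F<60000\,\gamma^3\ell^3$, route one pair along a flow path (or none if $F=0$) and stop.

Otherwise, let $r$ be the largest even integer with $r\le F/(30000\,\gamma^3\ell^3)$. Run the procedure of Theorem 3.2, apply Theorem 3.5 to each proposal, and return any obstruction to the procedure. If some proposal yields a routing, keep it and stop. If none does, we obtain a sparse set $A$. In that case, discard the flow paths that use $\delta(A)$, and process $G[A]$ and $G[V\setminus A]$ separately, each with its own pairs and remaining flow.

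Both sides of a sparse set are nonempty. So there are fewer than $n$ splits, and the expected running time is polynomial. The final subgraphs are node-disjoint. In a final subgraph with flow value $F$, we route $\Omega(F/(\gamma^5\ell^3))=\Omega(F/\log^{13}k)$ pairs with congestion 6.

It suffices now to show that at least half of the flow survives. At a split, let $A$ be the side with smaller $x$-weight. The discarded flow is at most $w(\delta(A))<x(A)/\ell$. Charge $x(v)/\ell$ to each $v\in A$. The flow remaining in $G[A]$ has value at most $x(A)/2\le F/2$. Flow values start at most $k$, and splits occur only when $F\ge2$, so a node is charged at most $\log_2k$ times. The weights $x(v)$ never increase, and they initially sum to $2\,\mathrm{OPT}$. The total loss is thus at most $2\,\mathrm{OPT}\log_2k/\ell\le\mathrm{OPT}/2$. □

## 4 Proof of Theorem 3.2 on finding clusters

Put $a=2500\,\gamma\ell^2h$, so that the hypothesis reads $F\ge12\gamma\ell a$. For $A\subseteq V$ let
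$$d(A)=w(\delta(A))+x(A),$$
and call $A$ *light* if $d(A)\le3a$.

The procedure maintains a partition $\mathcal C$ of $V$ into light *parts*. It starts with the singletons, which are light by (1). An edge is *crossing* if its ends lie in different parts. Let $m$ be the total weight of the crossing edges. By (1), $m\le n$.

The *mass* $\mu(v)$ of a node is $x(v)$ plus the weight of the crossing edges at $v$. Thus $\mu(v)\le2$, $\mu(V)=2F+2m$, and $\mu(C)=d(C)$ for each part $C$. The *gain* of a set $A$ is
$$g(A)=w(\text{crossing edges with both ends in }A)-w(\text{non-crossing edges in }\delta(A)).$$
This is the amount by which $m$ drops if we remove the nodes of $A$ from their parts and make $A$ a new part.

The difference $\mu(A)-d(A)$ equals $2g(A)$ plus the weight of the non-crossing edges in $\delta(A)$. Hence
$$2g(A)\le\mu(A)-d(A)\le2g(A)+w(\delta(A)).\tag{2}$$
For disjoint sets $A_1,A_2$, comparing the contribution of each edge gives
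$$g(A_1)+g(A_2)\ge g(A_1\cup A_2)-2w(A_1,A_2).\tag{3}$$

Call a set *improving* if it is light and has gain at least 1.

**Lemma 4.1.** *Given an improving set $A$, we can find a partition into light parts whose crossing weight is at most $m-1$.*

**Proof:** Suppose some part $C$ has $d(C\setminus A)>d(C)$, and let $I=A\cap C$. Since
$$d(C\setminus I)-d(C)=w(I,C\setminus I)-w(I,V\setminus C)-x(I),$$
we get $w(I,C\setminus I)>w(I,V\setminus C)\ge w(I,A\setminus I)$. Removing $I$ from $A$ raises $g(A)$ by the positive amount $w(I,C\setminus I)-w(I,A\setminus I)$, and lowers $d(A)$ by at least that amount. So $A\setminus I$ is a smaller improving set.

Repeat this until $d(C\setminus A)\le d(C)$ for every part $C$. Then $A$ and the nonempty sets $C\setminus A$ form the required partition. □

The clusters will be sets whose gain is large relative to their mass. Call $U$ *rich* if
$$\mu(U)\ge a\qquad\text{and}\qquad g(U)\ge\frac{8h}{a}\,\mu(U)-4h.$$

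**Lemma 4.2.** *We can find either a sparse set or $\gamma$ disjoint rich sets.*

**Proof:** We may assume that no part is sparse. Each part has $x(C)\le3a\le x(V)/2$, so $\ell\, w(\delta(C))\ge x(C)$. Summing over the parts gives $\ell m\ge F$. Hence $\mu(V)\le3\ell m$, and every part has mass at most $3a\le m/(4\gamma)$.

Regard the parts as *blocks*, and merge two blocks whenever their total mass is at most $m/(4\gamma)$. This does not change $\mathcal C$ or the crossing edges. At the end, every block has mass at most $m/(4\gamma)$, and any two together have larger mass than that. So all blocks but at most one have mass above $m/(8\gamma)$. The number of blocks is therefore $q\le24\gamma\ell+1\le25\gamma\ell$.

We choose the $\gamma$ sets in turn, each as the union of two unused blocks. The used blocks have total mass at most $2\gamma\cdot m/(4\gamma)=m/2$. So crossing edges of total weight at least $m/2$ have both ends in unused blocks. In particular, the unused blocks have mass at least $m$, and there are at least two of them. By averaging over at most $q^2/2$ choices, the union $U$ of some two unused blocks contains crossing edges of weight at least $m/q^2$.

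Since $U$ is a union of parts, every edge of $\delta(U)$ is crossing. Also $3a<\mu(U)\le m/(2\gamma)$. Therefore
$$g(U)\ge\frac m{q^2}\ge\frac{2\gamma\,\mu(U)}{625\,\gamma^2\ell^2}=\frac{8h}a\,\mu(U),$$
and $U$ is rich. □

**Lemma 4.3.** *Given a rich set $U$ and a set $Z$ of at most $h$ nodes, we can find one of the following:*

1. *an improving set;*
2. *a rich proper subset of $U$;*
3. *a component $K$ of $G[U]-Z$ with $\mu(U\setminus K)<a$, where moreover $\mu(U)>3a$.*

**Proof:** Richness gives $g(U)\ge4h$. If $\mu(U)\le3a$, then $d(U)\le3a$ by (2), so $U$ is improving. Assume now that $\mu(U)>3a$.

Divide $U$ into *pieces*: the components of $G[U]-Z$ and the single nodes of $Z\cap U$. Collect pieces in order of decreasing mass until their union $A$ has mass at least $a$.

Suppose first that $\mu(U\setminus A)\ge a$. Every edge between different pieces has an end in $Z$, so $w(A,U\setminus A)\le2h$ by (1). By (3),
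$$g(A)+g(U\setminus A)\ge g(U)-4h\ge\Big(\frac{8h}a\mu(A)-4h\Big)+\Big(\frac{8h}a\mu(U\setminus A)-4h\Big).$$
So $A$ or $U\setminus A$ is a rich proper subset of $U$.

Otherwise $\mu(U\setminus A)<a$, and so $\mu(A)>2a$. If $A$ had more than one piece, all pieces would have mass below $a$, and we would have stopped with $\mu(A)<2a$. So $A$ is a single piece. It is not a node of $Z$, since a node has mass at most 2. Thus $K=A$ gives the third outcome. □

In the third outcome we call $K$ the *giant* of $G[U]-Z$. A giant has mass above $2a$. Any three giants in the same set $U$ have a common node, since together they miss mass less than $3a$.

**Proof of Theorem 3.2:** Given the partition $\mathcal C$, apply Lemma 4.2. If it returns a sparse set, we are done. Otherwise it returns disjoint rich sets $U_1,\dots,U_\gamma$. Choose arbitrary sets $B_j\subseteq U_j$ of $h$ nodes. This is possible because a rich set has at least $a/2\ge h$ nodes.

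From now on, two events interrupt whatever the procedure is doing.

- *An improving set is found.* We update $\mathcal C$ by Lemma 4.1 and choose all clusters and ports afresh.
- *A rich proper subset of some $U_j$ is found.* It replaces $U_j$, we choose $B_j$ in it arbitrarily, and we prepare a new proposal.

In describing the remaining steps, we may therefore assume that every call to Lemma 4.3 returns a giant.

To make a proposal, compute the giant $K_j$ of $G[U_j]-B_j$ for each $j$, and then propose the system $(U_j,B_j)_{j\in[\gamma]}$. Suppose the answer is an obstruction $Z$. Compute the giant $K_j'$ of $G[U_j]-Z$ for each $j$. There are two cases.

*Case 1: $|B_j\cap K_j'|<h-|Z|$ for some $j$.* We move the ports of this cluster. Pick $v\in K_j\cap K_j'$. The set
$$(B_j\cap K_j')\cup(Z\cap U_j)\cup\{v\}$$
has at most $h$ nodes. Extend it to a set $B'\subseteq U_j$ of exactly $h$ nodes, and compute the giant $K''$ of $G[U_j]-B'$.

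Consider a node of $U_j$ outside $K_j\cap K_j'$ that has a neighbor in $K_j\cap K_j'$. If it is outside $K_j'$, it lies in $Z$. Otherwise it is outside $K_j$, so it lies in $B_j\cap K_j'$. In both cases it belongs to $B'$. The giant $K''$ is connected, avoids $B'$, and meets $K_j\cap K_j'$. Hence $K''\subseteq(K_j\cap K_j')\setminus\{v\}$.

Replace $B_j$ by $B'$ and make a new proposal. The giant $K_j$ has become strictly smaller.

*Case 2: $|B_j\cap K_j'|\ge h-|Z|$ for every $j$.* Then (a) holds, so (b) fails. Let $A_j$ be the component of $G-Z$ that contains $K_j'$. We have $\mu(A_j)>2a$, and $w(\delta(A_j))\le2|Z|<2h$ by (1).

If $x(A_j)\le a$ for some $j$, then $d(A_j)\le a+2h\le3a$. By (2),
$$2g(A_j)\ge2a-(a+2h)-2h=a-4h\ge2.$$
So $A_j$ is improving, and the first event occurs.

Otherwise $x(A_j)>a$ for all $j$. The flow paths that meet $Z$ carry at most $|Z|$ units of flow, so they contribute less than $2h<a$ to $x(A_1)$. Hence some flow path has an end in $A_1$ and avoids $Z$. Both nodes of its pair lie in $A_1$. Since (b) fails, we must have $A_j\ne A_1$ for some $j$. Then $x(A_1)$ and $x(V\setminus A_1)$ both exceed $a\ge2h\ell$. So $A_1$ is sparse, and we output it.

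Finally we count the steps. The partition changes at most $n$ times, because each change lowers $m$ by at least 1. While the partition is fixed, the clusters shrink at most $n$ times. While the clusters are also fixed, Case 1 occurs at most $n$ times, because it lowers $\sum_j|K_j|$. So there are $O(n^3)$ steps, and each takes polynomial time. □

## 5 Proof of Theorem 3.4 on connecting clusters

Form a graph $H$ from $G$ by adding hubs $u_1,\dots,u_\gamma$, where $u_j$ is adjacent to the nodes of $B_j$. A set $Z$ of fewer than $h$ ordinary nodes that separates two hubs violates (b). So we either find an obstruction or verify that the hubs are $h$-connected. Recall that $h=\gamma r$.

Declare $u_1$ to be the *current* hub. We remove the hubs one at a time, changing $H$ and maintaining the following invariant.

> If $t$ hubs remain, they are $tr$-connected. The neighbors of each remaining hub $u_j$ are the nodes of $B_j$ that have not been deleted.

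Suppose $t\ge2$, and let $u_i$ be the current hub. We perform two steps.

**Moving to the next hub:** Apply Lemma 2.2 to $H$. Consider those of the resulting connected sets that are adjacent both to $u_i$ and to another hub. In the reduced graph they separate $u_i$ from the other hubs, so there are at least $tr$ of them. Hence some hub $u_j\ne u_i$ is adjacent to $r$ of them.

Inside each of these $r$ sets, choose a path of $H$ from $B_i$ to $B_j$. Record these paths as the *links* from cluster $i$ to cluster $j$, and delete their nodes from $H$. The contractions serve only to find the links and are not applied to $H$.

The $t$ hubs are still $(t-1)r$-connected. Indeed, the new links and any set of fewer than $(t-1)r$ further ordinary nodes together meet fewer than $tr$ of the connected sets. By Lemma 2.2, the untouched sets keep all the hubs connected.

**Replacing the old hub:** Delete $u_i$ and add a new copy of the whole graph $G[U_i]$, consisting of ordinary nodes. Join each undeleted node of $B_i$ to its copy. Make $u_j$ the current hub.

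Now test the invariant. Suppose a set $Z$ of fewer than $(t-1)r$ ordinary nodes separates two of the remaining hubs. Let $Z_0\subseteq U_i$ consist of the nodes whose new copies lie in $Z$, and let $Z_1$ be the part of $Z$ outside the new copy. We claim that $Z_0$ is an obstruction.

If it is not, then by (a) some component $K$ of $G[U_i]-Z_0$ satisfies $|B_i\setminus K|\le|Z_0|$. The set $Z_1\cup(B_i\setminus K)$ then has at most $|Z|<(t-1)r$ nodes. So just before the replacement, the two hubs were joined by a path avoiding this set. If the path passes through $u_i$, it enters and leaves $u_i$ at nodes of $B_i\cap K$, and we can reroute it through the copy of $K$. In either case we get a path between the two hubs in the new graph that avoids $Z$, a contradiction.

Thus each iteration either restores the invariant or returns an obstruction.

**Forming the rows:** If no obstruction appears, then after $\gamma-1$ iterations every hub has been current. Renumber the clusters in that order. For $1\le j<\gamma$ we have $r$ links from a set $R_j\subseteq B_j$ to a set $L_{j+1}\subseteq B_{j+1}$. All links are pairwise node-disjoint, because each was deleted when it was found.

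Mapping every copied node back to its original turns the links into walks in $G$ with the same ends. The clusters are disjoint, so each node of $G$ was copied at most once. These walks therefore have congestion 2.

For $1<j<\gamma$, Lemma 3.3(1) gives an obstruction or an $L_j$–$R_j$ linkage in $G[U_j]$. These linkages lie in disjoint clusters, so together they add 1 to the congestion. Concatenating links and linkages gives $r$ walks $Q_1,\dots,Q_r$ with congestion 3.

Let $b_{i,1}\in R_1$ be the first node of $Q_i$. For $j\ge2$, let $b_{i,j}\in L_j$ be the last node of the link of $Q_i$ from cluster $j-1$ to cluster $j$. These nodes are distinct, and $b_{i,j}\in V(Q_i)\cap B_j$. This proves Theorem 3.4. □
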